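# Finite Perturbation of Semialgebraic Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite perturbation property of linear programs extends to every closed convex semialgebraic feasible set, provided that the perturbation function may be adjusted slightly to the set. We show that any strongly convex function can be approximated uniformly on such a set by a lower semicontinuous, uniformly convex function $\theta$ with the following property. Whenever a linear objective attains its minimum, adding a sufficiently small positive multiple of $\theta$ gives a problem whose unique solution solves the original problem exactly. One function $\theta$ serves all objectives, and no uniqueness, sharpness or constraint qualification is assumed. On an arbitrary closed convex set we obtain such a function, uniformly convex of order $p$, for all linear objectives with growth of order $p\ge2$. Examples show that this order is best possible for even $p$, that $\theta$ cannot in general be continuous or semialgebraic, and that the growth assumption cannot be dropped for arbitrary sets.

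**Key words.** Finite perturbation, exact regularization, error bounds, semidefinite programming

**Abbreviated title.** Semialgebraic Finite Perturbation

## 1 Introduction

Mangasarian and Meyer [11] showed that if a sufficiently small positive multiple of a strongly convex function $\psi$ is added to the objective of a solvable linear program, the perturbed problem picks out the solution of the linear program at which $\psi$ is least. A degenerate problem can thus be exchanged, without error, for one with a unique and stable solution. Ferris and Mangasarian [4] set out to carry this property over to convex programs. They characterized it for a differentiable objective on a polyhedron, and their sufficient condition for more general sets requires a polyhedral tangent cone.

Later work confirmed that the property is restrictive. Friedlander and Tseng [7] proved that, for a given program and a given $\psi$, it is equivalent to the existence of a Lagrange multiplier for the problem of minimizing $\psi$ over the solution set. They also showed that a weak sharp minimum [2] is close to necessary if the property is to hold for a rich class of functions $\psi$. Under growth of order $p>1$ they obtain an error of order $\epsilon^{1/(p-1)}$ in place of exactness. Exactness is known for some special nonpolyhedral problems, such as nuclear norm minimization under recovery conditions [9], while the recent estimates of the perturbation threshold in [5, 6, 8] concern polyhedra. The obstruction is already visible on the unit disc: for $x^0\ne0$, perturbation by $\|x-x^0\|^2$ is exact only for cost vectors parallel to $x^0$.

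These results treat the perturbation function as given. We ask whether it can be chosen, from the feasible set alone, so as to be uniformly convex and exact for **every** solvable linear objective. We prove that this is possible for every closed convex semialgebraic set, and more generally for every closed convex set definable in an o-minimal structure (Theorem 7). Moreover, the function can be taken uniformly close to any prescribed strongly convex $\psi$. The result covers all semidefinite, second-order cone and exponential cone programs that attain their minimum, however degenerate. It follows from a theorem on arbitrary closed convex sets (Theorem 6), in which the modulus of convexity of the perturbation matches the growth of the objectives. In particular, quadratic growth allows a strongly convex perturbation.

These are existence theorems. The perturbation function depends on the feasible set, and we make no claim about the cost of evaluating it or about the size of the threshold, which depends on the objective.

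Section 2 contains the construction. Section 3 applies it to semialgebraic and definable programs, to nonlinear objectives and to the proximal point algorithm. Section 4 shows that several natural strengthenings are false.

The problem under study is

$$\underset{x\in S}{\text{minimize}}\quad\langle c,x\rangle\tag{1}$$

where $S\subseteq\mathbb R^n$ is nonempty, closed and convex, and may be unbounded. Its solution set is $S(c)$, and $C:=\{c\mid S(c)\neq\emptyset\}$. For $c\in C$ we put

$$L(c):=\operatorname{aff}S(c),\qquad g_c(x):=\langle c,x\rangle-\min_{u\in S}\langle c,u\rangle .$$

Thus $g_c$ is affine, nonnegative on $S$, and vanishes in $S$ precisely on $S(c)$. A **perturbation function** is a lower semicontinuous convex function $\theta:S\to\mathbb R$. It is **exact for** $c$ if there are $\bar x\in S$ and $\bar\epsilon>0$ with

$$\bar x\in\operatorname*{argmin}_{x\in S}\ \langle c,x\rangle+\epsilon\theta(x)\qquad\forall\epsilon\in(0,\bar\epsilon].\tag{2}$$

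A function $\psi:\mathbb R^n\to\mathbb R$ is strongly convex with constant $m>0$ if $\psi-m\|\cdot\|^2$ is convex. Norms and distances are Euclidean unless marked otherwise.

## 2 Finite perturbation with a growth condition

We first restate exactness as an inequality. This is the multiplier criterion of [7], in the form that we need.

**Lemma 1** *A perturbation function $\theta$ is exact for $c$ if and only if there are $x_c\in S(c)$ and $t>0$ such that*

$$\theta(x)+t\,g_c(x)\ge\theta(x_c)\qquad\forall x\in S.\tag{3}$$

*In that case $x_c$ minimizes $\theta$ on $S(c)$, and (2) holds with $\bar x=x_c$ and $\bar\epsilon=1/t$.*

**Proof** If (2) holds, letting $\epsilon\to0$ gives $\bar x\in S(c)$, and taking $\epsilon=\bar\epsilon$ gives (3). Conversely, (3) remains true when $t$ is increased, which gives (2). The remaining assertion is (3) restricted to $S(c)$. ∎

Growth and convexity will be measured on the same scale. A **modulus** is a function $\rho(r)=\chi(r^2)$, $r\ge0$, where $\chi$ is convex, $\chi(0)=0$ and $0<\chi(s)\le s$ for $s>0$. A modulus is continuous, convex and strictly increasing, and

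$$\rho(r)\le r^2,\qquad\rho(\alpha r)\le\alpha^2\rho(r)\quad(0\le\alpha\le1),\qquad\rho\Big(\frac{r+s}2\Big)\le\rho(r)+\rho(s).\tag{4}$$

Consequently, for $u,w\in\mathbb R^n$ and $0<\alpha\le1/2$,

$$\rho(\alpha\|u\|)\le\rho(2\alpha\|w\|)+\|u-w\|^2.\tag{5}$$

For $p\ge2$, let $\rho_p$ be the modulus equal to $(2/p)r^p$ for $r\le1$ and to $r^2-1+2/p$ for $r\ge1$. Then $\rho_p(r)\le r^p$ and $\rho_2(r)=r^2$.

For $\mu>0$, a convex function $\theta$ is **$(\rho,\mu)$-convex** if

$$\theta\Big(\frac{x+y}2\Big)\le\frac{\theta(x)+\theta(y)}2-\rho(\mu\|x-y\|)$$

throughout its domain. Such a function is uniformly convex, and hence strictly convex. When $\rho=\rho_p$ we call it uniformly convex of order $p$. Order 2 is strong convexity.

We denote by $C_\rho$ the set of $c\in C$ with **growth** $\rho$, meaning that for every $R>0$ there is $\kappa>0$ such that

$$\rho\big(\operatorname{dist}(x,L(c))\big)\le\kappa\,g_c(x)\qquad\forall x\in S,\ \|x\|\le R.\tag{6}$$

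The constant $\kappa$ may depend on $c$ in any way. When $\rho=\rho_p$ we speak of growth of order $p$. Since $L(c)\supseteq S(c)$, condition (6) follows from the usual error bound, in which distance is measured to $S(c)$.

Three lemmas prepare the construction. The first collects standard facts.

**Lemma 2**

*(a) The function $x\mapsto\rho(2\mu\|x-z\|)$ is $(\rho,\mu)$-convex for every $z$.*

*(b) The class of $(\rho,\mu)$-convex functions is closed under addition of affine functions and under finite-valued pointwise suprema.*

*(c) If $\bar x$ minimizes a $(\rho,\mu)$-convex function $\theta$ on a convex set, then $\theta(x)\ge\theta(\bar x)+\rho(\mu\|x-\bar x\|)$ on that set.*

**Proof** Put $\Phi(u)=\chi(4\mu^2\|u\|^2)$. Since $\chi$ is superadditive and convex, the parallelogram law gives

$$\Phi\Big(\frac{u+w}2\Big)+\Phi\Big(\frac{u-w}2\Big)\le\chi\big(2\mu^2(\|u\|^2+\|w\|^2)\big)\le\frac{\Phi(u)+\Phi(w)}2,$$

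which is (a). Part (b) is immediate, and (c) follows from $\theta(\bar x)\le\theta((x+\bar x)/2)$. ∎

The next lemma rounds both the argument and the value of a function while preserving growth away from its minimizer. Nearby grid points are given disjoint sets of admissible values, so that they cannot tie.

Fix $\rho$, $\mu>0$ and a mesh size $r>0$. Number the residue classes of $\mathbb Z^n$ modulo 4 from $0$ to $4^n-1$. For $z\in r\mathbb Z^n$, let $\iota(z)$ be the number of the class of $z/r$, and put

$$Q_z:=z+[-r/2,r/2]^n,\qquad\delta:=4^{-n}\rho(\mu r/2),\qquad\Lambda_z:=\delta\,(\iota(z)+4^n\mathbb Z).$$

We also put

$$\nu:=\frac{\mu}{2^{n+4}\sqrt n}.\tag{7}$$

**Lemma 3** *Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $y^*$ and satisfy*

$$\varphi(y)\ge\varphi(y^*)+\rho(\mu\|y-y^*\|/2)\qquad\forall y.\tag{8}$$

*For $z\in r\mathbb Z^n$ define*

$$a(z):=\min\{a\in\Lambda_z\mid\varphi(y)\le a\text{ for some }y\in Q_z\},$$

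*with $\min\emptyset=+\infty$. Then $a(\cdot)$ has a minimizer $z^*$, and*

$$\varphi(y^*)\le a(z^*)\le\varphi(y^*)+\rho(\mu r/2),\qquad\|z^*-y^*\|\le2r\sqrt n,\tag{9}$$

$$a(z)\ge a(z^*)+\rho(2\nu\|z-z^*\|)\qquad\forall z\in r\mathbb Z^n.\tag{10}$$

**Proof** The finite values of $a(\cdot)$ lie in $\delta\mathbb Z$ and are at least $\varphi(y^*)$, so a minimizer $z^*$ exists. Each $\Lambda_z$ has spacing $\rho(\mu r/2)$. Considering a cube that contains $y^*$ therefore gives the first part of (9). By (8), some point of $Q_{z^*}$ is then within distance $r$ of $y^*$. Hence $\|z^*-y^*\|_\infty\le3r/2$, which gives the second part.

Let $z\ne z^*$ and $\Delta:=\|z-z^*\|_\infty$. If $\Delta<4r$, then $\iota(z)\ne\iota(z^*)$, and so by (4)

$$a(z)-a(z^*)\ge\delta\ge\rho(2^{-n}\mu r/2)\ge\rho(2^{-n}\mu\Delta/8).$$

If $\Delta\ge4r$, every point of $Q_z$ is at distance at least $\Delta-2r\ge\Delta/2$ from $y^*$, and so

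$$a(z)-a(z^*)\ge\rho(\mu\Delta/4)-\rho(\mu r/2)\ge\rho(\mu\Delta/4)-\rho(\mu\Delta/8)\ge\rho(\mu\Delta/8).$$

Since $\|z-z^*\|\le\sqrt n\,\Delta$, both cases give (10). ∎

The third lemma compares the projections of one point on two affine sets.

**Lemma 4** *Let $L$ and $L'$ be affine sets of equal dimension, and let $y$ and $y'$ be the projections of $z$ on them. If $\beta>0$ and $\|z-y'\|\le\beta$, then*

$$\|y'-y\|\le2h,\qquad h:=\max\{\operatorname{dist}(u,L)\mid u\in L',\ \|u-y'\|\le\beta\}.$$

**Proof** The case of dimension zero is trivial. Otherwise let $P$ and $P'$ be the orthogonal projectors on the subspaces parallel to $L$ and $L'$. For a unit vector $w$ parallel to $L'$, both points $y'\pm\beta w$ are within $h$ of $L$. Hence the operator norm of $(I-P)P'$ is at most $h/\beta$.

If the columns of $U$ and $U'$ are orthonormal bases of the two subspaces, then $U^TU'$ is square, and the squared operator norms of $(I-P)P'$ and $P(I-P')$ both equal $1-\sigma_{\min}(U^TU')^2$. Since $P(z-y)=0$ and $P'(z-y')=0$,

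$$y'-y=(I-P)(y'-y)+P(I-P')(y'-z).$$

Each term on the right has norm at most $h$. ∎

We now come to the main step, which makes a perturbation function exact for solution sets of one more dimension. Fix a modulus $\rho$ and a strongly convex $\psi$ with constant $m$. Then $\psi$ is $(\rho,\mu_0)$-convex with $\mu_0:=\frac12\min\{1,\sqrt m\}$.

**Lemma 5** *Let $d\in\{0,\dots,n\}$, $0<\mu\le\mu_0$, $\sigma\ge0$ and $\eta>0$, and define $\nu$ by (7). Let $\theta$ be a $(\rho,\mu)$-convex perturbation function with $\psi-\sigma\le\theta\le\psi$ on $S$, exact for every $c\in C_\rho$ with $\dim S(c)<d$. Then there is a $(\rho,\nu/2)$-convex perturbation function $\theta'$ with $\psi-\sigma-\eta\le\theta'\le\theta$ on $S$, exact for every $c\in C_\rho$ with $\dim S(c)\le d$.*

**Proof** We assign a point and a value to each solution set of dimension $d$. We then obtain $\theta'$ as a supremum of functions supporting these data, as in the classical construction of a convex function from prescribed subgradients [12, Theorem 24.8].

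Let $\mathcal F$ be the family of $d$-dimensional sets $S(c)$ with $c\in C_\rho$. For $F\in\mathcal F$, $b\in\operatorname{aff}F$ and an integer $k\ge1$, put

$$D_F(b,\beta):=\{u\in\operatorname{aff}F\mid\|u-b\|\le\beta\},$$

$$F^{(k)}:=\{b\in F\mid\|b\|\le k,\ D_F(b,1/k)\subseteq F\}.$$

The set $F^{(k)}$ is compact and convex, and is nonempty for large $k$. Let $k(F)$ be the least $k$ for which it is nonempty.

*Step 1. Constants.* Choose $R_k\ge k+1$ such that $\|x\|\le R_k$ whenever $\psi(x)\le\sigma+\max_{\|b\|\le k}\psi(b)$. Successively choose $\lambda_k\in(0,1/2]$ so small that $e_k:=2\lambda_kR_k$ satisfies

$$e_k^2\le\lambda_k\,\rho\Big(\frac1{4k^2}\Big),\qquad e_k\le\frac{e_{k-1}}3\quad\text{if }k\ge2,\tag{11}$$

$$\psi(y)\le\psi(x)+\eta-4e_k^2\qquad\text{whenever }\|x\|\le R_k,\ \|y-x\|\le e_k.\tag{12}$$

This is possible because $e_k^2$ is quadratic in $\lambda_k$ and $\psi$ is uniformly continuous on bounded sets. Put $\beta_k:=\lambda_k/(2k)$ and $r_k:=\beta_k/(2\sqrt n)$.

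*Step 2. A point and a value for each $F\in\mathcal F$.* Let $k=k(F)$ and $\lambda=\lambda_k$. Since $\theta$ has compact level sets, it has a minimizer $x_F$ on $F$. Let $b^*$ be the point of least norm in $F^{(k)}$, and put $y^*:=(1-\lambda)x_F+\lambda b^*$. Define

$$\varphi_F(y):=\min\{\theta(x)+\lambda^2\|b\|^2\mid x\in F,\ b\in F^{(k)},\ (1-\lambda)x+\lambda b=y\}.\tag{13}$$

The minimum is attained when the constraints are feasible, and is $+\infty$ otherwise. For feasible $(x,b)$, Lemma 2(c) and (4) give

$$\theta(x)-\theta(x_F)+\lambda^2(\|b\|^2-\|b^*\|^2)\ge\rho(\mu\|x-x_F\|)+\lambda^2\|b-b^*\|^2\ge\rho(\mu\|y-y^*\|/2).$$

Thus $\varphi_F(y^*)=\theta(x_F)+\lambda^2\|b^*\|^2$, and $\varphi_F$ satisfies (8). Apply Lemma 3 with mesh size $r_k$, and call the resulting function and its minimizer $a_F$ and $z_F$. The grid and the sets $\Lambda_z$ depend on $F$ only through $k(F)$. Define

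$$y_F:=\text{the projection of }z_F\text{ on }\operatorname{aff}F,\qquad v_F:=a_F(z_F)-4e_k^2 .$$

Since $y^*\in F$ and $\|z_F-y^*\|\le\beta_k$, both $\|y_F-y^*\|$ and $\|y_F-z_F\|$ are at most $\beta_k$. The point $b_F:=b^*+(y_F-y^*)/\lambda$ lies in $D_F(b^*,1/(2k))$. Therefore

$$y_F=(1-\lambda)x_F+\lambda b_F,\qquad D_F\Big(b_F,\frac1{2k}\Big)\subseteq\{u\in F\mid\|u\|\le k+1\},\qquad D_F(y_F,\beta_k)\subseteq F.\tag{14}$$

From $\psi(x_F)-\sigma\le\theta(x_F)\le\theta(b^*)\le\psi(b^*)$ we obtain $\|x_F\|\le R_k$. Also $\lambda^2k^2+\rho(\mu r_k/2)\le\lambda^2(k^2+1)\le e_k^2$. Together with (9) and (14), these bounds give

$$\|x_F\|,\|y_F\|\le R_k,\qquad\|y_F-x_F\|\le e_k,\qquad\theta(x_F)-4e_k^2\le v_F\le\theta(x_F)-3e_k^2.\tag{15}$$

Finally, for every $c\in C$, the first relation in (14) gives

$$g_c(x_F)\le2g_c(y_F),\qquad\lambda_k\,g_c(b_F)\le g_c(y_F).\tag{16}$$

*Step 3. Supporting functions.* Let $C':=\{c\in C_\rho\mid\dim S(c)\le d\}$. If $c\in C'$ and $\dim S(c)<d$, put $(y_c,v_c):=(x_c,\theta(x_c))$, with $x_c$ given by Lemma 1. If $F=S(c)$ has dimension $d$, put $(y_c,v_c):=(y_F,v_F)$. In both cases $y_c\in S(c)$. Define

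$$\ell_c(x):=v_c-T_c\,g_c(x)+\rho(\nu\|x-y_c\|).$$

We claim that $T_c>0$ can be chosen so that

$$\ell_c(x)\le\theta(x)\qquad\forall x\in S,\tag{17}$$

$$\ell_c(y_G)\le v_G\qquad\forall G\in\mathcal F.\tag{18}$$

Increasing $T_c$ does not increase $\ell_c$ on $S$. We may therefore split these requirements into finitely many groups and treat each group separately. This is done in Steps 4 to 6.

*Step 4. The case $\dim S(c)<d$.* By (3) and Lemma 2,

$$\theta(x)\ge v_c-t\,g_c(x)+\rho(\mu\|x-x_c\|)\qquad\forall x\in S.\tag{19}$$

Hence (17) holds for $T_c\ge t$.

Let $G\in\mathcal F$ and $j=k(G)$. Since $\dim G>\dim L(c)$, there is a unit vector $w$ parallel to $\operatorname{aff}G$ such that $\langle w,\cdot\rangle$ is constant on $L(c)$. The two points $b_G\pm w/(2j)$ lie in $G$, and one of them, say $u$, satisfies

$$\operatorname{dist}(u,L(c))\ge\frac1{2j},\qquad g_c(u)\le2g_c(b_G).$$

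Put $K_j:=j+1+\|x_c\|$. By (14), the point $x_c+(u-x_c)/K_j$ of $S$ has norm at most $\|x_c\|+1$. Applying (6) at this point gives

$$\rho\Big(\frac1{2jK_j}\Big)\le2\kappa\,g_c(b_G),$$

with $\kappa$ independent of $G$. The left side is positive, and it is at least $\rho(1/(4j^2))$ for all but finitely many $j$. Hence $\rho(1/(4j^2))\le\kappa'g_c(b_G)$ for some $\kappa'$ independent of $G$. By (11) and (16),

$$e_j^2\le\kappa'g_c(y_G).$$

Now (15), (19), (16) and (5) yield

$$\begin{aligned}v_G&\ge\theta(x_G)-4e_j^2\\&\ge v_c-2t\,g_c(y_G)+\rho(\nu\|y_G-x_c\|)-5e_j^2\\&\ge v_c-(2t+5\kappa')g_c(y_G)+\rho(\nu\|y_G-x_c\|).\end{aligned}$$

Thus (18) holds for $T_c\ge2t+5\kappa'$.

*Step 5. The case $S(c)=F\in\mathcal F$: proof of (17), and of (18) for $k(G)>k(F)$.* Let $k=k(F)$ and

$$H(x):=\theta(x)-\rho(2\nu\|x-y_F\|),\qquad x\in S.$$

Since $4\nu\le\mu$, Lemma 2(c), (5) and (15) show that

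$$H(x)\ge\theta(x_F)-e_k^2\ge v_F+2e_k^2\qquad\forall x\in F.$$

The function $H$ is lower semicontinuous. Its level sets are bounded because $\theta\ge\psi-\sigma$ and $4\nu^2<m$. Hence $\{x\in S\mid H(x)\le v_F+e_k^2\}$ is compact and disjoint from $F$. On this set $H$ is bounded below and $g_c$ is bounded away from zero. It follows that for some $T>0$

$$\theta(x)\ge v_F+e_k^2-T\,g_c(x)+\rho(2\nu\|x-y_F\|)\qquad\forall x\in S.\tag{20}$$

This proves (17) for $T_c\ge T$.

If $j=k(G)>k$, apply (20) at $x_G$ and use (15), (16) and (5) to obtain

$$v_G\ge v_F+e_k^2-5e_j^2-2T\,g_c(y_G)+\rho(\nu\|y_G-y_F\|).$$

By (11), $5e_j^2\le e_k^2$. So (18) holds for all these $G$ when $T_c\ge2T$.

*Step 6. The case $S(c)=F\in\mathcal F$: proof of (18) for $k(G)\le k=k(F)$.* Suppose that no choice of $T_c$ works. Then for $i=1,2,\dots$ there is $G_i\in\mathcal F$ with $k(G_i)\le k$ such that, with $y^i:=y_{G_i}$,

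$$v_{G_i}+i\,g_c(y^i)<v_F+\rho(\nu\|y^i-y_F\|).\tag{21}$$

By Step 2 and the bounds $\psi-\sigma\le\theta\le\psi$, the sequences $y^i$, $z_{G_i}$ and $v_{G_i}$ are bounded. In particular $g_c(y^i)\to0$. The grids and the sets $\Lambda_z$ are discrete, so along a subsequence

$$k(G_i)=j,\qquad z_{G_i}=z,\qquad a_{G_i}(z)=a$$

are constant. By the definition of $a_{G_i}$, there are $x^i\in G_i$ and $b^i\in G_i^{(j)}$ with

$$\theta(x^i)+\lambda_j^2\|b^i\|^2\le a,\qquad(1-\lambda_j)x^i+\lambda_jb^i\in Q_z.\tag{22}$$

These points are bounded. Let $P_i$ be the orthogonal projector on the subspace parallel to $\operatorname{aff}G_i$. Along a further subsequence $x^i\to x$, $b^i\to b$ and $P_i\to P$, where $P$ is an orthogonal projector of rank $d$.

The affine function $g_c$ is nonnegative on $D_{G_i}(y^i,\beta_j)$. Therefore

$$0\le g_c(u)\le\Big(1+\frac{\|u-y^i\|}{\beta_j}\Big)g_c(y^i)\qquad\forall u\in G_i.\tag{23}$$

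It follows that the limit of any convergent sequence of points $u^i\in G_i$ belongs to $F$. Thus $x\in F$, and $b+Pw/j\in F$ whenever $\|w\|\le1$. Since $\dim F=d$, we conclude that $\operatorname{aff}F=b+\operatorname{range}P$ and $b\in F^{(j)}$. The minimality of $k(F)$ now forces $j=k$.

By lower semicontinuity, (22) holds for $(x,b)$. Hence $a_F(z)\le a$, and (10) gives

$$v_{G_i}=a-4e_k^2\ge v_F+\rho(2\nu\|z-z_F\|).$$

Substitution in (21) yields

$$\rho(2\nu\|z-z_F\|)+i\,g_c(y^i)<\rho(\nu\|y^i-y_F\|).\tag{24}$$

The points $y^i=b^i+P_i(z-b^i)$ converge to the projection of $z$ on $\operatorname{aff}F$, which is within $\|z-z_F\|$ of $y_F$. So (24) implies $\rho(2\nu\|z-z_F\|)\le\rho(\nu\|z-z_F\|)$, and therefore $z=z_F$.

Thus $y_F$ and $y^i$ are the projections of the same point on $L(c)$ and on $\operatorname{aff}G_i$. Lemma 4 provides $u^i\in D_{G_i}(y^i,\beta_k)\subseteq G_i$ with $\|y^i-y_F\|\le2\operatorname{dist}(u^i,L(c))$. The points $u^i$ are bounded and $2\nu\le1$, so (6) and (23) give

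$$\rho(\nu\|y^i-y_F\|)\le\kappa\,g_c(u^i)\le2\kappa\,g_c(y^i),$$

with $\kappa$ independent of $i$. This contradicts (24) when $i\ge2\kappa$. The claim of Step 3 is proved.

*Step 7. Conclusion.* For $x\in S$ define

$$\theta'(x):=\max\Big\{\psi(x)-\sigma-\eta,\ \sup_{c\in C'}\ell_c(x)\Big\}.$$

By (17), $\psi-\sigma-\eta\le\theta'\le\theta$. The function $\theta'$ is lower semicontinuous, and it is $(\rho,\nu/2)$-convex by Lemma 2.

We have $\theta'(y_c)\le v_c$ for each $c\in C'$. When $\dim S(c)<d$, this follows from $\theta'\le\theta$. When $S(c)=F\in\mathcal F$, it follows from (18) and from

$$\psi(y_F)-\sigma-\eta\le\psi(x_F)-\sigma-4e_k^2\le\theta(x_F)-4e_k^2\le v_F,\qquad k=k(F),$$

where we have used (12) and (15). Consequently, for all $x\in S$,

$$\theta'(x)+T_c\,g_c(x)\ge\ell_c(x)+T_c\,g_c(x)\ge v_c\ge\theta'(y_c).$$

By Lemma 1, $\theta'$ is exact for $c$. ∎

Repeating this step through all dimensions gives the principal result of this section.

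**Theorem 6** *Let $S\subseteq\mathbb R^n$ be nonempty, closed and convex, let $\rho$ be a modulus, let $\psi:\mathbb R^n\to\mathbb R$ be strongly convex with constant $m$, and let $\eta>0$. There is a perturbation function $\theta$ on $S$ such that*

*(a) $\psi-\eta\le\theta\le\psi$ on $S$;*

*(b) $\theta$ is $(\rho,\mu)$-convex, where $\mu>0$ depends only on $n$ and $m$;*

*(c) for every $c\in C_\rho$ there are $x_c\in S(c)$ and $\bar\epsilon>0$ with*

$$x_c=\operatorname*{argmin}_{x\in S}\ \langle c,x\rangle+\epsilon\theta(x)\qquad\forall\epsilon\in(0,\bar\epsilon];$$

*(d) $x_c$ is within $\sqrt{\eta/m}$ of the minimizer of $\psi$ on $S(c)$.*

**Proof** Start from $\theta=\psi$, $\sigma=0$ and $\mu=\mu_0$. Apply Lemma 5 for $d=0,1,\dots,n$, each time with $\eta/(n+1)$ in place of $\eta$. For $d=0$ its exactness hypothesis is vacuous. This gives (a), (b) and (c) with

$$\mu=\mu_0\,(2^{n+5}\sqrt n)^{-(n+1)},$$

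the minimizer in (c) being unique by strict convexity. If $\hat x$ minimizes $\psi$ on $S(c)$, then

$$m\|x_c-\hat x\|^2\le\psi(x_c)-\psi(\hat x)\le\theta(x_c)+\eta-\theta(\hat x)\le\eta,$$

which is (d). ∎

The constant $\mu$ is small in high dimension, but it does not deteriorate as $\eta\to0$.

## 3 Finite perturbation without nondegeneracy

For semialgebraic sets a single modulus serves all solvable objectives, so the growth hypothesis disappears. The same is true of **definable** sets, by which we mean sets definable in a fixed o-minimal expansion of the real field [3]. By Wilkie's theorem [14], one such structure contains all sets described by finitely many inequalities in polynomials and exponentials, together with their projections.

We use two results from the literature.

* **Effective Łojasiewicz inequality** [1, Theorem 1]. Let $A\subseteq\mathbb R^n$ be compact and let $f_1,f_2:A\to\mathbb R$ be continuous, with $f_1^{-1}(0)\subseteq f_2^{-1}(0)$. Suppose that $A$ and both graphs are Boolean combinations of sign conditions on polynomials of degree at most $N$, where $N\ge2$. Then $|f_2|^p\le\kappa|f_1|$ on $A$ for some $\kappa$, with $p=(8N)^{2(n+7)}$.
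* **Cell decomposition** [3, Chapter 3]. The domain of a definable map is a finite union of cells on each of which the map is continuous. Each cell is a point or is homeomorphic to an open cube.

**Theorem 7** *Let $S\subseteq\mathbb R^n$ be nonempty, closed, convex and definable, let $\psi:\mathbb R^n\to\mathbb R$ be strongly convex, and let $\eta>0$. There is a uniformly convex perturbation function $\theta$ with $\psi-\eta\le\theta\le\psi$ on $S$ such that conclusions (c) and (d) of Theorem 6 hold for every $c$ for which (1) has a solution.*

*If $S$ is a Boolean combination of sign conditions on polynomials of degree at most $N$, where $N\ge2$, then $\theta$ can be taken uniformly convex of order $(8N)^{2(n+7)}$.*

**Proof** By Theorem 6, it suffices to find a modulus $\rho$ with $C_\rho=C$.

In the semialgebraic case, apply the Łojasiewicz inequality to

$$A=\{x\in S\mid\|x\|\le R\},\qquad f_1=g_c,\qquad f_2=\operatorname{dist}(\cdot,L(c)).$$

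The degree hypothesis holds because $f_1$ is affine and $f_2^2$ is a polynomial of degree at most two. This gives (6) with $\rho=\rho_p$, where $p=(8N)^{2(n+7)}$ is independent of $c$ and $R$.

In the definable case, let $q(c)$ be the point of least norm in $L(c)$, and let $P(c)$ be the orthogonal projector on the subspace parallel to $L(c)$. The map $c\mapsto(q(c),P(c))$ is definable on $C$. By cell decomposition, $C$ is the union of compact sets $A_1,A_2,\dots$ on each of which this map is continuous. We arrange that each set occurs infinitely often in the list. The functions

$$g_c(x)=\langle c,x-q(c)\rangle,\qquad\operatorname{dist}(x,L(c))=\|(I-P(c))(x-q(c))\|$$

are continuous on $A_j\times\mathbb R^n$. For $r>0$ let

$$\omega_j(r):=\min\Big(\{1\}\cup\{g_c(x)\mid c\in A_j,\ x\in S,\ \|x\|\le j,\ \operatorname{dist}(x,L(c))\ge r\}\Big).$$

This function is nondecreasing, and it is positive by compactness. Put $\omega(r):=\min_{j\le1/r}\omega_j(r)$ for $0<r\le1$ and $\omega(r):=1$ for $r>1$. Then $\omega$ is nondecreasing with values in $(0,1]$, so

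$$\rho(r):=\int_0^{r^2}\omega(\sqrt s)\,ds$$

is a modulus. It satisfies $\rho(r)\le\omega_j(r)$ for $0<r\le1/j$.

Given $c\in C$ and $R>0$, choose $j\ge R$ with $c\in A_j$, and consider $x\in S$ with $\|x\|\le R$. Where $\operatorname{dist}(x,L(c))\le1/j$, inequality (6) holds with $\kappa=1$. At the remaining points its left side is bounded and $g_c(x)\ge\omega_j(1/j)>0$. Hence $c\in C_\rho$. ∎

For semidefinite programs, strong convexity can be retained if we require exactness only for strictly complementary instances. Their solutions need not be unique. The quadratic growth used below is well known [13], and we include its short proof.

**Theorem 8** *Let $S=\{X\succeq0\mid\mathcal AX=b\}$ be nonempty, where $\mathcal A$ is a linear map on symmetric matrices, and let $\eta>0$. There is a strongly convex perturbation function, within $\eta$ of $\|X\|_F^2$ on $S$, which is exact for every cost matrix $c$ admitting $\bar X\in S$ and $Z=c-\mathcal A^*y\succeq0$ with*

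$$\bar XZ=0,\qquad\bar X+Z\succ0.$$

**Proof** For such $c$ we have $g_c(X)=\langle Z,X\rangle$ on $S$, and $S(c)=\{X\in S\mid XZ=0\}$. Since $\bar X$ is positive definite on $\ker Z$,

$$L(c)=\{X=X^T\mid\mathcal AX=b,\ XZ=0\}.$$

The distance to the solution set of a consistent linear system is bounded by a multiple of the residual. Hence, for some $\kappa$ and all $X\in S$,

$$\operatorname{dist}(X,L(c))^2\le\kappa\|XZ\|_F^2\le\kappa\,\lambda_{\max}(X)\,\lambda_{\max}(Z)\,\langle Z,X\rangle.$$

So $c\in C_{\rho_2}$, and Theorem 6 applies. ∎

We turn to nonlinear objectives. With the perturbation function of Theorem 7, the characterization obtained for polyhedra in [4, Theorem 4] holds on every closed convex definable set.

**Theorem 9** *Let $S$ and $\theta$ be as in Theorem 7. Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, and let $\hat x\in\bar S:=\operatorname{argmin}_{x\in S}f(x)$. A point $\bar x$ minimizes $f+\epsilon\theta$ on $S$ for all sufficiently small $\epsilon>0$ if and only if*

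$$\bar x=\operatorname*{argmin}_{x\in\bar S}\theta(x)=\operatorname{argmin}\{\theta(x)\mid x\in S,\ \langle\nabla f(\hat x),x-\hat x\rangle\le0\}.\tag{25}$$

**Proof** Put $c=\nabla f(\hat x)$. The last feasible set in (25) is $S(c)$. The gradient of $f$ is constant on $\bar S$ by [10, Theorem 1], and so $\bar S\subseteq S(c)$.

If $\bar x$ minimizes $f+\epsilon\theta$ for all small $\epsilon>0$, then $\bar x\in\bar S$ and $\nabla f(\bar x)=c$. Comparing $\bar x$ with $\bar x+s(x-\bar x)$, using the convexity of $\theta$ and letting $s\downarrow0$, we find that $\bar x$ minimizes $\langle c,\cdot\rangle+\epsilon\theta$ on $S$. It therefore minimizes $\theta$ on $S(c)$, which gives (25).

Conversely, if (25) holds, then $\bar x=x_c$ and $\nabla f(\bar x)=c$. For small $\epsilon>0$ and all $x\in S$,

$$f(x)+\epsilon\theta(x)\ge f(\bar x)+\langle c,x-\bar x\rangle+\epsilon\theta(x)\ge f(\bar x)+\epsilon\theta(\bar x).$$

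∎

Condition (25) can be avoided by adding one variable. If $S$ and the convex function $f:\mathbb R^n\to\mathbb R$ are definable, apply Theorem 7 to the set $\{(x,s)\mid x\in S,\ f(x)\le s\}$ and to the cost vectors $(c,1)$. A single uniformly convex function of $(x,s)$ is then exact for the epigraph form of every solvable problem $\min_{x\in S}f(x)+\langle c,x\rangle$. Differentiability of $f$ is not needed for this.

Our last application is a counterpart, with a slightly modified proximal term, of the one-step termination result in [4, Theorem 5].

**Theorem 10** *Let $S$ be nonempty, closed, convex and definable, let $x^0\in\mathbb R^n$ and let $\eta>0$. There is a uniformly convex perturbation function $\theta$, within $\eta$ of $\frac12\|x-x^0\|^2$ on $S$, with the following property. For every $c\in C$ and all sufficiently large $\gamma$, the proximal step*

$$x^1=\operatorname*{argmin}_{x\in S}\ \gamma\langle c,x\rangle+\theta(x)$$

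*solves (1), and $x^1$ is within $\sqrt{2\eta}$ of the solution nearest to $x^0$.*

**Proof** Take $\psi(x)=\frac12\|x-x^0\|^2$ and $\epsilon=1/\gamma$ in Theorem 7. ∎

## 4 Limits of finite perturbation

The rounding in Section 2 produces jumps, and we now show that jumps cannot in general be avoided. The reason is the following elementary fact of Sard type.

**Lemma 11** *Let $w$ be a real function on an open interval $I$. Suppose that for each $\tau\in I$ there is $t>0$ with*

$$w(u)\ge w(\tau)-t(u-\tau)^2\qquad\forall u\in I.\tag{26}$$

*If $w$ is lower semicontinuous, it is constant on some open subinterval. If $w$ is continuous, it is constant on $I$.*

**Proof** If $w$ is lower semicontinuous, the set of $\tau$ satisfying (26) with $t=k$ is closed in $I$ for each positive integer $k$. By Baire's theorem, one of these sets contains an open interval. There $|w(u)-w(\tau)|\le k(u-\tau)^2$, so $w$ is constant.

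Let $w$ be continuous, and suppose that $w(\alpha)>w(\beta)$ for some $\alpha<\beta$. For small $s>0$, the function $w(u)+su$ attains its maximum on $[\alpha,\beta]$ at some $\tau<\beta$. By (26) it is larger just to the right of $\tau$, which is a contradiction. Thus $w$ is nondecreasing. The same argument applied to $w(-u)$ shows that $w$ is nonincreasing. ∎

For even $p\ge4$, consider the moment curve $\xi(u):=(u,u^2,\dots,u^p)$ and the compact semialgebraic convex set

$$M_p:=\operatorname{conv}\{\xi(u)\mid-1\le u\le1\}\subseteq\mathbb R^p.$$

**Theorem 12** *Let $p\ge4$ be even and $S=M_p$. Every $c\in\mathbb R^p$ has growth of order $p$, so some perturbation function that is uniformly convex of order $p$ is exact for every $c$. If $\theta$ is any strictly convex perturbation function that is exact for every $c$, then*

*(a) $\theta$ is not uniformly convex of any order $q$ with $2\le q<p$;*

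*(b) $\theta$ is not continuous on $S$;*

*(c) $\theta$ is not definable in any o-minimal expansion of the real field.*

**Proof** The functions $u\mapsto g_c(\xi(u))$ are exactly the polynomials of degree at most $p$ whose minimum on $[-1,1]$ is zero. For $c\ne0$, let $Z$ be the zero set of this polynomial in $[-1,1]$. Each zero has multiplicity at most $p$, so on $[-1,1]$ the polynomial is bounded below by a positive multiple of $\operatorname{dist}(u,Z)^p$. Since $\xi$ is Lipschitz there and $\xi(Z)\subseteq L(c)$, an inequality

$$\operatorname{dist}(x,L(c))^p\le\kappa\,g_c(x)$$

holds on the curve. Its left side is convex and its right side is affine, so it holds on $S$. The case $c=0$ is trivial. This proves the first assertion, by Theorem 6.

Now let $\theta$ be strictly convex and exact for every $c$. The polynomial $(u-\tau)^2$ corresponds to a cost with solution set $\{\xi(\tau)\}$. By (3), the function $\theta\circ\xi$ satisfies (26) on $(-1,1)$. Lemma 11 gives an interval $[\tau,\tau+h_0]\subset(-1,1)$, with $h_0>0$, on which $\theta\circ\xi$ has a constant value $\theta_0$. For $0<h<h_0$, let $E_h$ be the segment from $\xi(\tau)$ to $\xi(\tau+h)$, and let $x^h$ be its midpoint.

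Applying (3) to the polynomial $(u-\tau)^p$ gives $\theta(x^h)\ge\theta_0-th^p/2$. If $\theta$ were $(\rho_q,\mu)$-convex, we would also have $\theta(x^h)\le\theta_0-\rho_q(\mu h)$. For $q<p$ these inequalities are incompatible as $h\to0$. This proves (a).

Put $w(h):=\min_{x\in E_h}\theta(x)$. Strict convexity gives $w(h)<\theta_0$, and lower semicontinuity at $\xi(\tau)$ then gives $w(h)\to\theta_0$ as $h\to0$. Hence $w$ is not constant on any interval $(0,h_1)$.

The segment $E_h$ is the solution set for the polynomial $(u-\tau)^2(u-\tau-h)^2$. The corresponding $g_c$ is at most $4(h'-h)^2$ on $E_{h'}$, so (3) shows that $w$ satisfies (26). By Lemma 11, $w$ is not continuous on any interval $(0,h_1)$. If $\theta$ were continuous, $w$ would be continuous. If $\theta$ were definable, $w$ would be definable, and hence continuous on some interval $(0,h_1)$. This proves (b) and (c). ∎

Finally, Theorem 7 does not extend to all compact convex sets, even in the plane. Consequently the growth assumption cannot be omitted from Theorem 6.

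**Theorem 13** *Let $u^1,u^2,\dots$ be dense in the unit circle of $\mathbb R^2$, and let*

$$S:=\Big\{\sum_{j\ge1}2^{-j}s_ju^j\ \Big|\ 0\le s_j\le1\Big\}.$$

*For every strictly convex perturbation function $\theta$ on the compact convex set $S$, the cost vectors for which $\theta$ is exact form a set of first category in $\mathbb R^2$.*

**Proof** The optimal value of (1) is

$$V(c)=\sum_{j\ge1}2^{-j}\min\{0,\langle c,u^j\rangle\}.$$

All terms are concave, so $V$ is nondifferentiable at every point of each line $\langle c,u^j\rangle=0$. The union of these lines is dense.

For a positive integer $k$, let $x^k(c)$ be the minimizer of $k\langle c,x\rangle+\theta(x)$ on $S$. It is unique, and it is continuous in $c$ by compactness and lower semicontinuity. Hence

$$A_k:=\{c\mid\langle c,x^k(c)\rangle=V(c)\}$$

is closed. For $c,c'\in A_k$,

$$\langle c'-c,x^k(c')\rangle\le V(c')-V(c)\le\langle c'-c,x^k(c)\rangle.$$

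Thus $V$ is differentiable on the interior of $A_k$, which must therefore be empty. Every $c$ for which $\theta$ is exact belongs to some $A_k$. ∎
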